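# AN EXPONENTIAL LOWER BOUND FOR SAFEGUARDED PROJECTED PSEUDO-TRANSIENT CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct strictly convex bound-constrained linear least squares problems in $N$ unknowns, with data of polynomial length, on which safeguarded projected pseudo-transient continuation needs $2^{\Omega(N)}$ steps to halve the objective. The iteration uses a generalized Jacobian and exact linear solves. The time steps are arbitrary, provided that the objective or the residual norm is at most $2^N$ times its initial value at least once in every $k$ iterations. Here $k$ is fixed in advance and may be of order $\sqrt N$. The bound therefore covers control of the time step by step rejection, trust regions, and watchdogs. The undamped iteration solves the same problems in $O(N)$ steps.

**Key words.** Pseudo-transient continuation, bound-constrained optimization, semismooth Newton method, time step control, lower bounds

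**AMS subject classifications.** 65H10, 65K10, 90C20, 90C60

## 1. Introduction.

In this paper we ask how far the projected pseudo-transient continuation (Ψtc) method of Kelley, Liao, Qi, Chu, Reese, and Winton [13] can be improved by better control of the time step. We show that no control which keeps the objective or the residual in check can make it a polynomial method for bound-constrained linear least squares.

Ψtc takes linearly implicit Euler steps along a flow, and lengthens them until the iteration is essentially Newton's method. The theory in [8, 12, 13] gives convergence for the switched evolution relaxation (SER) rule [16] when the first time step is small enough. It does not bound the number of steps in terms of the size of the problem.

For optimization, the authors of [13] suggest rejecting steps that increase the objective, or using the trust-region control of [10]. They report that rejection helps considerably on their bound-constrained example, and they draw attention to the good performance of rules other than SER. One might hope that some safeguarded rule is efficient on all convex quadratic problems, since these can be solved in polynomial time [15]. Our result excludes this, even for a rule that knows the solution.

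The rest of this section defines the iteration and reviews earlier lower bounds. We state the main theorem in § 2 and prove it in § 3. In § 4 two small examples deal with the reduced Hessian of [13] and with SER in the absence of a safeguard.

### 1.1. Ψtc for Bound Constraints.

Let $f$ be a strictly convex quadratic, $\Omega$ a box, and $\mathcal P$ the Euclidean projection onto $\Omega$. The minimizer $u^*$ of $f$ on $\Omega$ is the only zero of
$$F(u)=u-\mathcal P(u-\nabla f(u)).$$
Projected Ψtc for the flow $u'=-F(u)$ is
$$v=u-(\delta^{-1}I+H(u))^{-1}F(u),\qquad u_+=\mathcal P(v).\tag{1.1}$$
We call $v$ the trial point, and allow every time step $\delta\in(0,\infty]$.

Until § 4 we take $\Omega=\{u\mid (u)_i\ge0\text{ for }i\in J\}$. With $g=\nabla f(u)$, we have $F_i=\min((u)_i,g_i)$ for $i\in J$, and $F_i=g_i$ otherwise. We say that $i\in J$ is *held* if $(u)_i<g_i$ and *released* if $(u)_i>g_i$. A tie may be resolved either way.

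The generalized Jacobian $H(u)$ has the rows of the identity at the held indices and the rows of $\nabla^2f$ elsewhere. This is the choice of the semismooth Newton method; compare [13, § 2.1.2]. With $\lambda=1/\delta$, the trial point is the unique solution of
$$\lambda\,(v-u)_i=\begin{cases}-(v)_i&\text{if $i$ is held},\\ -\partial_if(v)&\text{otherwise.}\end{cases}\tag{1.2}$$

### 1.2. Earlier Lower Bounds.

Exponential examples for pivoting methods begin with Klee and Minty [14]. Murty [17] gave such examples for complementarity problems, and Fathi [7] did so with symmetric positive definite matrices. Bach, Disser, Huiberts, and Mosis [2] recently proved an exponential bound, valid for every pivot rule, for an active-set method that *maximizes* a convex quadratic. These results concern methods that change one constraint at a time. The iteration (1.1) can change any number of constraints in a step.

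Less has been published for iterations of the latter kind. The undamped Newton-min method can cycle [3]. The closest result that we know is due to Dussault, Frappier, and Gilbert [6], who show that a family of line search globalizations of Newton-min can need $N$ iterations on Fathi's problem. Papadopoulos and Hintermüller [18] find primal-dual active set iteration counts that double with each mesh refinement, which is polynomial growth in $N$. Global upper bounds for a regularized semismooth Newton method are proved in [1], with constants that depend on the problem. Our bound is exponential in $N$ and holds for all safeguarded time step rules on a single problem.

Two ingredients of the construction are borrowed. Repeated folding by the absolute value is a standard way to produce exponentially many linear pieces [4, 20]. Rapidly decreasing weights are a known way to make a symmetric system act as a directed circuit; see, for example, [19]. We add a stiff link that makes overshooting a bound expensive, and a cascade that keeps the expense from being removed in a few steps.

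## 2. Safeguarded Ψtc.

Fix integers $k\ge1$ and $\Gamma\ge1$, and assume that $f\ge0$. We call an iterate $u_n$ *acceptable* if
$$f(u_n)\le\Gamma f(u_0)\quad\text{or}\quad\|F(u_n)\|\le\Gamma\|F(u_0)\|.\tag{2.1}$$
Our only condition on the time steps is the following.

**Assumption 2.1.** *Among any $k$ consecutive iterates, at least one is acceptable.*

A descent method satisfies Assumption 2.1 with $k=\Gamma=1$.

**Theorem 2.1.** *Let $m\ge8$, $k\ge1$, and $\Gamma\ge1$ be integers, and let $N=4m+(2k+1)^2$. There are a problem*
$$\min_{u\in\Omega}f(u)=\tfrac12\|Cu-d\|^2,$$
*with $C$ a nonsingular $N\times N$ matrix, and a point $u_0\in\Omega$, given by rational data of length polynomial in $N$ and $\log\Gamma$, for which the following hold.*

1. *The minimizer satisfies strict complementarity, and $f(u^*)\le2^{-m}f(u_0)$.*
2. *Let $u_0,\dots,u_n$ be generated by (1.1), with the generalized Jacobian and any time steps for which Assumption 2.1 holds. If $f(u_n)\le f(u_0)/2$, then $n>2^{m-4}$.*
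3. *If every time step is $\infty$, then $u_{m+2k+1}=u^*$.*

For fixed $k$ the bound is a constant multiple of $2^{N/4}$. For $k\le\sqrt m$ we have $N\le13m$, so the bound is still $2^{\Omega(N)}$. The choice $\Gamma=2^N$ keeps the length of the data polynomial in $N$.

### 2.1. Remarks.

**2.1.1. Rules That Are Covered.** The theorem applies to the SER-A, SER-B, and truncation error rules when they are combined with step rejection, as in [13, § 4.1], and to trust-region control of $\delta$ [10]. It applies if $\delta$ is selected with the nonmonotone acceptance test of [9]. It also applies to a watchdog [5] that tries at most $k$ steps of (1.1) and, if none is acceptable, starts again from the last acceptable point with other time steps. Discarded steps only add to the cost.

**2.1.2. Limits of the Result.** Part 3 shows that Assumption 2.1 cannot be dropped for these problems. When $k=m$, the undamped iteration satisfies the assumption with $3k+1$ in place of $k$. Roughly tripling the window thus changes the cost from exponential to linear in $m$.

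The problems are very badly conditioned. We make no claim about inexact linear solves, or about line searches along the Ψtc direction.

**2.1.3. Finite Bounds.** Lemma 3.1 bounds all the points and gradients that occur in the proof by numbers of polynomial length. Sufficiently distant finite bounds may therefore be imposed on all the variables without affecting the result.

## 3. Proof of the Lower Bound.

The problem has one very slow variable $x_0$, which must travel from $1$ to about $0$. It drives $m$ successive folds, so some bounded variable reaches its bound whenever $x_0$ moves by about $2^{1-m}$. Each of these variables is tied by a stiff link to an unconstrained copy. If a step overshoots the bound, the projection moves the variable but not its copy. This opens a gap and makes $f$ and $F$ large.

A single gap could be closed in the next step, so we append $k$ alarm stages. Closing a large gap quickly in one stage opens a large gap in the next, while such a disturbance advances by at most one stage per step. Assumption 2.1 then excludes large gaps in the folds, and the iteration has to stop at every fold.

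### 3.1. The Problem.

Let $Q$ be the least power of $2$ with $Q\ge\max(2^m,100k)$, and set
$$\gamma=Q^{-3},\quad\beta=Q^{-5},\quad R=Q^6,\quad M=1+2m+k(2k+3),\quad D=R^M.$$
Let $\rho$ be the largest power of $1/2$ for which
$$\epsilon\equiv\rho D\le R^{-2k-2}/\Gamma.\tag{3.1}$$

The problem consists of $M$ *units*, numbered $0,\dots,M-1$ in the order in which they are introduced. Unit $i$ has an *output* variable $p_i$ and an *input* $\ell_i$, which is an affine function of the variables of earlier units. We write $e_i=\ell_i-p_i$. There are three kinds of unit.

- A *follower* has only the unconstrained variable $p_i$.
- A *sensor* has only the variable $p_i$, with the constraint $p_i\ge0$.
- A *cell* has an unconstrained output $p_i$ and a second variable $a_i\ge0$. Its *gap* is $b_i=a_i-p_i$.

A sensor or cell is called held or released according to the status of its bounded variable.

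**Stage $0$** begins with a follower whose input is $0$ and whose output we call $x_0$. Then come levels $j=1,\dots,m$. Level $j$ has two cells, with inputs $\gamma+x_{j-1}$ and $\gamma-x_{j-1}$, and we define
$$x_j=(\text{sum of the two outputs of level }j)-\gamma-2^{-j}.\tag{3.2}$$

**Stage $s$**, for $s=1,\dots,k$, is built as follows. Let $S_{s-1}$ be the sum of the gaps of stage $s-1$. First comes a sensor with input $1-S_{s-1}/\beta$ and output $z_s$. Next comes a follower with input $z_s$ and output $y_s$. Last come $2k+1$ cells with inputs
$$y_s-\frac q{4k},\qquad q=k,\dots,3k.$$

Each stage has at most $Q/16$ cells. Hence the absolute values of the coefficients of any input, including the constant term, sum to at most $R/4$.

Every unit has a *rate* $\kappa_i$, and every cell also has a *link rate* $\omega_i$. Sensors have rate $1$. The other rates form an increasing list, in this order:

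1. the rate of unit $0$, the rates of levels $1,\dots,m$, and the common link rate of stage $0$;
2. for $s=1,\dots,k$ in turn, the rate of the follower of stage $s$, the common rate of its cells, and their common link rate.

The last entry is $\rho^2$. Each link rate is $\rho^{-4M}$ times the preceding entry, and every other entry after the first is $\rho^{-2}$ times the preceding one. In particular, every cell satisfies
$$\omega\le\rho^2,\qquad\kappa\le\rho^{4M}\omega,\qquad2\kappa D\le\omega\epsilon.\tag{3.3}$$

The objective is
$$f=\frac12\sum_i\rho^{2i}e_i^2+\frac12\sum_{\text{cells}}\rho^{2i}\,\frac{\omega_i}{\kappa_i}\,b_i^2.\tag{3.4}$$
The coordinates of $u$ are the scaled variables $\sqrt{\mu_i}\,p_i$ and $\sqrt{\mu_i}\,a_i$, where $\mu_i=\rho^{2i}/\kappa_i$.

There are $N$ coordinates and $N$ squares in (3.4). The values of the $e_i$ and $b_i$ determine the variables one unit at a time, so $C$ is nonsingular. All the square roots are powers of $\rho$ with integer exponents of size $O(kM)$, and $\log(1/\rho)=O(M\log Q+\log\Gamma)$. So the data have polynomial length.

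To define $u_0$, put $x_0=1$ and then, in order, set all variables of each later unit equal to $\max(\ell_i,0)$. Define $\bar u$ in the same way from $x_0=0$. The identity
$$\max(\gamma+x,0)+\max(\gamma-x,0)=\gamma+\max(|x|,\gamma)\tag{3.5}$$
shows that $x_j=2^{-j}$ at $u_0$, and that $|x_j|=2^{-j}-\gamma$ at $\bar u$ for $j\ge1$. At both points all gaps vanish, $z_s=y_s=1$, $|e_i|\le1$, and $e_i=0$ outside stage $0$. Therefore
$$\tfrac12\le f(u_0)\le\tfrac12+\rho^2,\qquad f(u^*)\le f(\bar u)\le\rho^2.\tag{3.6}$$

### 3.2. Estimates for One Step.

We consider only the first $Q$ steps from $u_0$, and we drop the index of the unit when possible. The time steps in this subsection are arbitrary. Differentiating (3.4) gives
$$-\frac1\mu\frac{\partial f}{\partial p}=\omega b+\kappa(e+\chi_1),\qquad-\frac1\mu\frac{\partial f}{\partial a}=-\omega b+\kappa\chi_2.\tag{3.7}$$
The term $\omega b$ is absent for followers and sensors. For unit $i$, the feedback from later units is
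$$\chi_1=-\sum_{j>i}\rho^{2(j-i)}e_j\,\frac{\partial\ell_j}{\partial p_i},$$
and $\chi_2$ is the same expression with $a_i$ in place of $p_i$.

A tilde denotes a value at the trial point, and a subscript $+$ denotes a value after projection. The projection does not alter the output or the input of a cell. So (1.2) becomes, for a cell,
$$\lambda(p_+-p)=\omega\tilde b+\kappa(e_++\chi_1),\tag{3.8}$$
$$\lambda(\tilde a-a)=\begin{cases}-\omega\tilde b+\kappa\chi_2&\text{if released},\\-\tilde a&\text{if held},\end{cases}\tag{3.9}$$
with the feedback evaluated at the trial point.

For a released cell, eliminating $\tilde a$ gives
$$(\lambda+\lambda\phi+\kappa)\,p_+=\lambda p+\lambda\phi\,a+\kappa(\ell_++\chi_1+\phi\chi_2),\qquad\phi=\frac\omega{\lambda+\omega}.\tag{3.10}$$
Subtracting (3.8) from (3.9) gives
$$\begin{aligned}(\lambda+2\omega)\tilde b&=\lambda b-\kappa(e_++\chi_1-\chi_2)&&\text{if released},\\(\lambda+\omega)\tilde b&=\lambda b-\tilde a-\kappa(e_++\chi_1)&&\text{if held}.\end{aligned}\tag{3.11}$$

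**Lemma 3.1.** *At the iterates and trial points of the first $Q$ steps, all $p_i$, $a_i$, and $\ell_i$ are at most $D/8$ in absolute value, and $|\chi_1|,|\chi_2|\le\epsilon$.*

*Proof.* For a point $w$, let $|w|_*$ be the largest of $1$ and the numbers $|p_i|/R^i$ and $|a_i|/R^i$. The bound on the coefficients gives $|\ell_i|\le R^i|w|_*/4$. Each feedback term of unit $i$ is therefore at most
$$\sum_{j>i}\rho^{2(j-i)}\cdot\tfrac54R^j|w|_*\cdot\tfrac R4\le\rho R^i|w|_*$$
in absolute value.

Every trial output is a convex combination of old variables of its unit, of $0$, and of a number within $|\chi_1|+|\chi_2|$ of the trial input. For a released cell this is (3.10). In the other cases it follows directly from (1.2) and (3.7). Similarly, $\tilde a$ is a convex combination of $a$ and either $0$ or $p_++\kappa\chi_2/\omega$. Hence
$$|v|_*\le\max(|u|_*,\tfrac12|v|_*)+\rho|v|_*,$$
so $|u_+|_*\le|v|_*\le|u|_*/(1-\rho)$. Since $|u_0|_*=1$, all these quantities are at most $(1-\rho)^{-Q}\le2$. The lemma follows from $2R^{M-1}\le D/8$. □

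The scaling of the coordinates is such that the status of a cell is decided by comparing $a$ with $\mu^{-1}\partial f/\partial a$, and likewise for a sensor. By (3.7) and Lemma 3.1:

- A cell must be held if $a<\omega b-\kappa\epsilon$, and it can be held only if $a\le\omega b+\kappa\epsilon$.
- A sensor must be held if $\ell<-\epsilon$, and it must be released if $\ell>\epsilon$.

We call a step *long* for a unit if $\lambda\le\rho\kappa$. For a cell we write $B=\omega b/\kappa$.

**Lemma 3.2.** *Every cell has the following properties.*

*(a) If it is held, then $a\le\epsilon$, $p\le\epsilon$, and $B\ge-\epsilon$.*

*(b) We have $-\epsilon\le\tilde b\le\max(b,\epsilon)$. If the cell is held, then $b_+=\tilde b$. If it is released, then $\tilde b\le b_+\le\max(b,\epsilon,2\epsilon-\ell_+)$.*

*(c) If $\lambda>\omega/\rho$, then $|b_+-b|\le4\epsilon$.*

*(d) In a long step, $|\tilde B+e_+|\le2\epsilon$ and $|\tilde b|\le\epsilon$. If the cell is also released, then $|e_+|\le4\epsilon$.*

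*Proof.* (a) From $0\le a\le\omega b+\kappa\epsilon$ we get $a\le\epsilon$ and $b\ge-\kappa\epsilon/\omega$. Then $p=a-b\le\kappa\epsilon-(1-\omega)b\le\kappa\epsilon/\omega\le\epsilon$.

(b) By (3.3), the terms of (3.11) that contain $\kappa$ are at most $\omega\epsilon$ in absolute value. This gives the upper bound on $\tilde b$, since $\tilde a\ge0$ for a held cell.

For a released cell, the lower bound follows from $b\ge-\epsilon$, which holds by induction on the steps. For a held cell, $\tilde a\le\lambda a$, so $\lambda b-\tilde a\ge-\lambda p\ge-\lambda\epsilon$, and the lower bound follows again.

Finally, $b_+=\max(\tilde b,-p_+)$, which equals $\tilde b$ for a held cell. For a released cell we bound $-p_+$ with (3.10), using $-p\le b$ and $-a\le0$.

(c) By (3.8), (3.9), and (a), neither $p$ nor $a$ moves by more than $2\epsilon$.

(d) Divide (3.8) by $\kappa$ to get the first bound. The second then follows from (3.3). For a released cell, (3.9) gives $|\tilde B|\le2\epsilon$, and hence the third. □

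The next lemma says that the status of a cell follows the sign of its input, however the time steps are chosen.

**Lemma 3.3.** *Let $\eta\ge10\epsilon$ and $n<Q$. Suppose that each step leading to $u_n$ either is long for a given cell or changes its input by at most $\eta$. Let $\ell$ be its input at $u_n$.*

*(i) If $\ell>2(n+1)\eta$, the cell must be released.*

*(ii) If $\ell<-(n+1)\eta$, the cell must be held, provided that its input at $u_0$ was nonnegative or that the last step was long.*

*Proof.* (i) Let $\Phi=\min(e,e+2B)$, so that $\Phi\le0$ at $u_0$. We claim that in every step
$$\tilde\Phi\equiv\min(e_+,e_++2\tilde B)\le\max(\Phi,0)+\eta.\tag{3.12}$$
If the step is long, or if $p_+\le p$, then (3.8) gives $\tilde\Phi\le e_++\tilde B\le2\epsilon$.

Otherwise $e_+\le e+\eta$, which proves (3.12) if $e_+\le0$ or $\Phi=e$. In the remaining case, $e_+>0$ and $\Phi=e+2B$. Both lines of (3.11) then give $\tilde B\le\max(B,\epsilon-e_+/2)$. So $e_++2\tilde B\le\max(\Phi+\eta,2\epsilon)$, and (3.12) holds.

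If the projection does not move $a$, then $\Phi_+=\tilde\Phi$. If it does, the cell is released and $\tilde a<0\le a$. Then (3.9) gives $\tilde B\ge-\epsilon$, so $\Phi_+\le e_+\le\tilde\Phi+2\epsilon$. Thus $\Phi\le2n\eta$ at $u_n$. If the cell can be held there, Lemma 3.2(a) gives
$$\ell=e+p\le\Phi+3\epsilon\le2(n+1)\eta.$$

(ii) Call the cell *parked* if $a\le\kappa\epsilon$ and $B\ge3\epsilon$. A parked cell must be held. We claim that the cell is parked after any step with $\ell_+\le-\eta$, provided that the step is long or the cell was already parked.

If the cell is released, the step is long. By Lemma 3.2(d), $p_+\le-6\epsilon$ and $\tilde a=p_++\tilde b<0$. So $a_+=0$ and $B_+\ge b_+\ge6\epsilon$.

If the cell is held, then $a_+=\tilde a\le\min(a,\lambda a)\le\kappa\epsilon$ under either hypothesis. Substituting $e_+=\ell_+-\tilde a+\tilde b$ in (3.11) gives
$$(\lambda+\omega+\kappa)\tilde B\ge\lambda B+8\omega\epsilon.$$
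This implies $\tilde B\ge3\epsilon$ if $B\ge3\epsilon$. It also does so in a long step, where $B\ge-\epsilon$ and $\lambda+\kappa\le\omega$. The claim follows.

The claim proves (ii) when the last step is long. If the initial input is nonnegative, we show by induction on $n$ that $\ell<-(n+1)\eta$ implies that the cell is parked. This is vacuous for $n=0$. For $n\ge1$, either the last step was long, or the previous input was less than $-n\eta$ and the cell was already parked. □

### 3.3. The Alarm Stages.

**Lemma 3.4.** *At an acceptable iterate $u_n$ with $n\le Q$, every gap satisfies $|b|\le\epsilon$.*

*Proof.* If $f(u_n)\le\Gamma f(u_0)$, then (3.4) and (3.6) give $\rho^{-2M}b^2\le2\Gamma$, which suffices by (3.1).

For the residual test, let $\bar\kappa$ be the rate of level $m$. At $u_0$ the gradient vanishes outside stage $0$. Within stage $0$, the part that belongs to unit $i$ has norm at most $(1+2\epsilon)\rho^i\sqrt{\bar\kappa}$, by (3.7). Hence $\|F(u_0)\|\le\|\nabla f(u_0)\|\le2\sqrt{\bar\kappa}$.

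The component of $F(u_n)$ that belongs to the output of cell $i$ has absolute value $\sqrt{\mu_i}\,|\omega b+\kappa(e+\chi_1)|$. So
$$|b|\le\frac{2\Gamma\sqrt{\bar\kappa\kappa}}{\rho^i\omega}+\frac{2D\kappa}\omega\le2\Gamma\rho^{3M}+2D\rho^{4M}\le\epsilon.\qquad\square$$

We next describe the motion of $y=y_s$, for $s\ge1$. In a given step, let $T=0$ if the sensor of stage $s$ is held, and let $T=1-\tilde S_{s-1}/\beta$ if it is released. The sensor's equation gives $|\tilde z_s-T|\le\lambda D+\epsilon$. Let $\kappa$ be the rate of the follower, and let $\theta=\kappa/(\kappa+\lambda)$. Then $y_+=y+\theta(\tilde z_s+\chi_1-y)$ and $\theta\lambda\le\kappa\le\rho^2$, so
$$|y_+-y-\theta(T-y)|\le3\epsilon.\tag{3.13}$$

We will use three consequences.

- Since $T\le1+R\epsilon$ by Lemma 3.2(b), we always have $y\le1+2R\epsilon$.
- If a step is long for the follower, then $|y_+-T|\le4\epsilon$. If it is not, then every gap of stage $s-1$ changes by at most $4\epsilon$, by Lemma 3.2(c).
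- If a step is not long for the cells of stage $s$, then $\theta\le\rho$ and $|y_+-y|\le4\epsilon$. So both parts of Lemma 3.3 apply to these cells with $\eta=10\epsilon$.

**Lemma 3.5.** *Let $u_{n_0}$ and $u_{n_1}$ be acceptable, with $n_0<n_1\le n_0+k$ and $n_1<Q$. Then all gaps of stage $0$ are less than $2\beta$ at $u_{n_0},\dots,u_{n_1}$.*

*Proof.* We first show that a disturbance advances by at most one stage per step. Precisely, for $0\le t\le n_1-n_0$,
$$\text{all gaps of the stages }s\ge t\text{ are at most }G_t\equiv(4R)^t\epsilon\text{ at }u_{n_0+t}.\tag{3.14}$$
Note that $G_t\le R^{-2}$ by (3.1). For $t=0$, (3.14) follows from Lemma 3.4.

Assume (3.14) for some $t<n_1-n_0$, and let $s\ge t+1$. By Lemma 3.2(b), both $S_{s-1}$ and $\tilde S_{s-1}$ are at most $QG_t$. So the sensor of stage $s$ is released and $T\ge1-RG_t$. By (3.13),
$$y-y_+\le2R\epsilon+RG_t+3\epsilon.$$
A released cell of stage $s$ has $\ell\ge-10Q\epsilon$, by Lemma 3.3(ii). Hence
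$$2\epsilon-\ell_+\le(10Q+5)\epsilon+2R\epsilon+RG_t\le4RG_t.$$
Lemma 3.2(b) now bounds every new gap of stage $s$ by $G_{t+1}$. This proves (3.14). In particular, no gap of stage $k$ reaches $2\beta$ between $n_0$ and $n_1$.

It remains to show that if a gap of stage $s-1$ is at least $2\beta$ at some index $n'$ between $n_0$ and $n_1$, then a gap of stage $s$ also reaches $2\beta$ between these indices. Applying this for $s=1,\dots,k$ will prove the lemma.

Some step between $n_0$ and $n'$ must be long for the follower of stage $s$. Otherwise the gaps of stage $s-1$ would stay below $(4k+1)\epsilon\le Q\epsilon$. At the start of the first such step those gaps are at most $Q\epsilon$. So the sensor is released and $T\ge1-RQ\epsilon$. After that step, $y_s\ge3/4$.

We have $S_{s-1}\ge2\beta-Q\epsilon$ at $n'$, and $S_{s-1}\le Q\epsilon$ at $n_1$. Since $(4k+1)Q\epsilon\le\beta/2$, some step between $n'$ and $n_1$ must also be long for the follower, and the first such step starts with $S_{s-1}\ge3\beta/2$. The sensor is then held, so $T=0$. After that step, $y_s\le1/4$.

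Thus $y_s$ crosses $[1/4,3/4]$ downward in at most $k$ steps. One of these steps crosses a subinterval of length $1/(2k)$, and the middle half of that subinterval contains one of the numbers $q/(4k)$. The corresponding cell has
$$\ell\ge\frac1{8k},\qquad\ell_+\le-\frac1{8k}.$$
It is released, by Lemma 3.3(i). The step is long for it, because $|y_+-y|>4\epsilon$. By Lemma 3.2(d),
$$b_+\ge-p_+\ge\frac1{8k}-4\epsilon\ge2\beta.\qquad\square$$

### 3.4. The Folds.

*Proof of Theorem 2.1, part 2.* Suppose that $u_0,\dots,u_{\bar n}$ satisfy Assumption 2.1, that $f(u_{\bar n})\le f(u_0)/2$, and that $\bar n\le2^{m-4}$. The first and last iterates are acceptable, and successive acceptable indices differ by at most $k$. By Lemmas 3.5 and 3.2(b), all gaps of stage $0$, including the trial gaps, lie in $[-\epsilon,2\beta]$. For the rest of this proof, all cells belong to stage $0$.

Every cell has $p\ge-2\beta$ at every iterate. For a held cell, both $p$ and $p_+$ lie in $[-2\beta,2\epsilon]$. For a released cell, we add (3.8) and (3.9) and use $\tilde a-a=p_+-p+\tilde b-b$ to obtain
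$$p_+=(1-\theta)p+\theta\ell_++r,\qquad\theta=\frac\kappa{\kappa+2\lambda},\qquad|r|\le2\beta.\tag{3.15}$$

Suppose that a step is not long for level $j$. If $j\ge2$, then $\theta\le\rho$ at level $j-1$, so each output of that level moves by at most $3\beta$. If $j=1$, then $x_0$ moves by at most $\epsilon$. In either case the inputs of level $j$ change by at most $6\beta$.

So Lemma 3.3(i) applies with $\eta=6\beta$. Since $12Q\beta<\gamma$, *a cell with $\ell\ge\gamma$ is released.* In a long step $1-\theta\le2\rho$, and therefore every step satisfies
$$(1-\theta)|\ell_+-\ell|\le6\beta.\tag{3.16}$$

Let $E$ be the largest value of $|p-\max(\ell,0)|$ over the cells. It is $0$ at $u_0$, and we will show that $E_+\le E+3\gamma$.

Consider first a released cell. If $\ell_+\ge0$, then (3.15) and (3.16) give $|p_+-\ell_+|\le E+8\beta$. If $\ell_+<0$, then $p\le E+|\ell_+-\ell|$, and so
$$-2\beta\le p_+\le(1-\theta)p+2\beta\le E+8\beta.$$
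The new error of a released cell is thus at most $E+8\beta$.

Next choose signs $\tau_j=\pm1$ with $\tau_jx_{j-1}\ge0$ at the current iterate. The cell with input $\ell=\gamma+\tau_jx_{j-1}$ is released and has $|p-\ell|\le E$. By (3.15) and (3.16), $\ell_+\ge p_+-E-8\beta$. Hence
$$\tau_j(x_{j-1})_+\ge-(\gamma+E+10\beta).\tag{3.17}$$
Only the other cell of level $j$ can be held. By (3.17), its new input is at most $2\gamma+E+10\beta$. If it is held, its new error is therefore at most $E+2\gamma+12\beta$. This proves that $E_+\le E+3\gamma$, and so $E\le3Q\gamma/16$ throughout the run.

By (3.2) and (3.5), $x_j$ differs from $\max(|x_{j-1}|,\gamma)-2^{-j}$ by at most $2E$. We combine this with (3.17) and with $3Q\gamma/4+2\gamma+20\beta\le Q^{-2}$. The result is that, *at both ends of the step and with the same sign $\tau_j$,*
$$\bigl|x_j-(\tau_jx_{j-1}-2^{-j})\bigr|\le Q^{-2},\qquad\bigl|x_j-(|x_{j-1}|-2^{-j})\bigr|\le Q^{-2}.\tag{3.18}$$

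We have $|x_0|\le1$ throughout, because $(x_0)_+$ is a convex combination of $x_0$ and $\chi_1$. The second inequality of (3.18) then gives $|x_j|\le2^{-j}+jQ^{-2}$ by induction on $j$. The first gives
$$|(x_{j-1})_+-x_{j-1}|\le|(x_j)_+-x_j|+2Q^{-2}.$$
Consequently every step satisfies
$$|(x_0)_+-x_0|\le2^{1-m}+4mQ^{-2}\le3\cdot2^{-m}.$$
So $x_0\ge13/16$ at $u_{\bar n}$, and $f(u_{\bar n})\ge169/512$. By (3.6) this exceeds $f(u_0)/2$, which is a contradiction. □

### 3.5. The Undamped Iteration.

*Proof of Theorem 2.1, parts 1 and 3.* Let $\lambda=0$ in every step. Then every step is long for every unit, and Lemma 3.3 applies to every cell with $\eta=10\epsilon$. We need only the first $m+2k+2<Q$ steps.

At $\bar u$, every cell has an input $\bar\ell$ with $|\bar\ell|\ge\gamma$. Suppose that the input of a cell is within $\gamma/2$ of $\bar\ell$ from $u_n$ on, where $n\ge1$. By Lemma 3.3, from $u_n$ on the cell must be released if $\bar\ell>0$, and must be held if $\bar\ell<0$. A held cell has $\tilde a=0$. So Lemma 3.2(d) shows that, from $u_{n+1}$ on, the projection does not affect the cell, and
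$$|b|\le\epsilon,\qquad|p-\max(\ell,0)|\le4\epsilon.$$
We then call the cell settled.

From $u_1$ on, $|x_0|\le\epsilon$. By (3.5) and induction on $j$, level $j$ is settled from $u_{j+1}$ on, and $x_j$ is then within $(8j+1)\epsilon$ of its value at $\bar u$.

If the cells of stage $s-1$ are settled from $u_n$ on, then the sensor of stage $s$ must be released from $u_n$ on. From $u_{n+1}$ on, $z_s$ and $y_s$ are within $2R\epsilon$ of $1$. The cells of stage $s$ are therefore settled from $u_{n+2}$ on.

It follows that, for $n=m+2k+1$, the projection does not act in the step that produces $u_n$, and the held indices at $u_{n-1}$ and $u_n$ are the same. When $\lambda=0$, the trial point depends only on the held indices. So the next step is zero, $F(u_n)=0$, and $u_n=u^*$.

The status of every bounded variable at $u^*$ is forced, so there are no ties. This is strict complementarity. The bound on $f(u^*)$ follows from (3.6). □

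## 4. Examples.

Theorem 2.1 gives the method an exact generalized Jacobian and any safeguarded rule. The two examples in this section show that the reduced Hessian, and SER without a safeguard, are already slow in a fixed dimension. In both, $K\ge8$ is an integer and the data have length $O(\log K)$, so the bounds are exponential in the length of the data.

### 4.1. The Reduced Hessian.

In [13, § 3.1], a lower bound is treated as binding if the variable is within $\sigma=\|F(u)\|$ of it and the partial derivative exceeds $\sqrt\sigma$. Upper bounds are treated symmetrically. We give the reduced Hessian its usual meaning [11]: it is the identity on the binding indices and the Hessian on the others.

**Proposition 4.1.** *Let $f(u)=\frac K2(u+K^{-3})^2$ on $[0,1]$, and let $u_0=1/(4K^2)$. With the reduced Hessian, (1.1) needs at least $K/2$ steps to halve the distance to $u^*=0$, for every sequence of time steps.*

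*Proof.* For $u_0/2\le u\le u_0$ we have $u\le f'(u)\le2Ku\le\sqrt u$. So $F(u)=\sigma=u$, neither bound is binding, and $H=K$. Then $u_+=u-u/(K+\delta^{-1})$, and each step reduces $u$ by at most $u_0/K$. □

### 4.2. SER without a Safeguard.

The SER rule is
$$\delta_n=\min\bigl(\delta_0\|F(u_0)\|/\|F(u_n)\|,\ \delta_{max}\bigr),\qquad0<\delta_0\le\delta_{max}\le\infty.$$

**Proposition 4.2.** *Let $f(x,y)=\frac52x^2+\frac1{2K}y^2$ on $[-1,1]\times[-K,K]$, and let $u_0=(1,K)$. Apply (1.1) with the generalized Jacobian and SER. If $\delta_0\ge3$, the iteration does not converge. If $\delta_0<3$, it needs more than $K/14$ steps to halve $y$.*

*Proof.* We have $F_2=y/K$, and $F_1=x+\operatorname{sign}x$ when $|x|>1/4$. On the box, $\|F\|\le\sqrt5=\|F(u_0)\|$, so $\delta_n\ge\delta_0$ for all $n$.

If $\delta_0\ge3$ and $x\in[1/2,1]$, then $x_+=(x-\delta_n)/(1+\delta_n)$ lies in $[-1,-1/2]$. By symmetry, $x$ alternates between these two intervals forever.

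If $\delta_0<3$, then every step satisfies $|y_+-y|\le\delta_n|F_2|\le\sqrt5\,\delta_0<7$. □

## 5. Conclusions.

With a generalized Jacobian and exact linear solves, projected Ψtc can need exponentially many steps on a strictly convex bound-constrained least squares problem. This holds for every time step rule that brings the objective or the residual back under a given bound within a window of $O(\sqrt N)$ iterations. The reduced Hessian version, with any time steps, and SER without a safeguard can be arbitrarily slow in one and two variables, respectively.

We have not proved a lower bound for the generalized Jacobian with completely unrestricted time steps. Whether every strictly convex bound-constrained quadratic problem admits a short sequence of such steps remains open. By Theorem 2.1, a rule that always finds one must sometimes accept long runs of iterates at which both the objective and the residual are exponentially larger than at the start.
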